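# The Worst-Case Depth of Purging a Polygonal Obstacle Is Its Link Radius Plus a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reactive planners for familiar non-convex obstacles in the plane rely on a change of coordinates that turns each obstacle into a disk. One radial map does this for a star-shaped obstacle, while other shapes call for a composition of radial "purging" maps. This paper asks how deep that composition has to be. We count stages, each consisting of any number of radial maps with disjoint supports inside a given neighborhood (collar) of the obstacle, and we require the obstacle to be carried into a disk. For a simple polygon with $n$ vertices and link radius $\ell$, we show that $\ell+\log_2 n$ stages suffice in every collar, with fewer than $n$ radial maps in total. For thin collars this is optimal in the worst case up to an additive 9, whenever $\ell\ge2$ and $n\ge\max\{8\ell,44\}$. For a given obstacle in a given simple polygonal collar, we compute in polynomial time a construction with at most $3D+4$ stages, where $D$ is the optimum.

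## 1 Introduction

### 1.1 Motivation and Prior Work

Vasilopoulos and Koditschek [16] extend the sensor-based controller of [1] to familiar star-shaped obstacles by pulling it back through a diffeomorphism. Their map, adapted from [11], moves the points near each obstacle along rays through its center. Switches with disjoint supports confine the motion to thin collars, so any number of stars can be deformed at once without disturbing the goal or the unknown obstacles. For more complicated shapes, they propose to use the purging transformation of Rimon and Koditschek [12]. This presents an obstacle as a tree of stars and retracts one generation of leaves at a time, again by radial maps.

That program was carried out for arbitrary polygons in [17,18], with trees of triangles or convex pieces. The controller is evaluated through the resulting composition, together with its Jacobian and, for a differential drive robot, its second derivatives. The depth of the composition is therefore a basic measure of complexity. For trees of convex pieces it can be linear in the number of vertices, even for very simple shapes (Section 4.1). Enlarging obstacles to stars [4] avoids composition, but gives up freespace. We know of no earlier study of the smallest possible depth.

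Related counts appear in other fields. The number of linear morphs between planar orthogonal drawings is controlled by spirality [9], and factorizations into maps that change one coordinate underlie the theory of invertible networks [15]. Neither setting confines the factors to a collar.

Our tools are closer to visibility theory [8]. We use the windows of Suri [14] and a tree of visibility regions of the kind used for robot deployment in [7]. Windows are combined with recursive halving in work on conflict-free guarding [2,3]. Our weighted median rule is the one used for binary search trees [10], and our lower bound follows the recursion of the Horton–Strahler number [6].

### 1.2 Contributions and Organization of the Paper

The *link radius* $\ell$ of a polygon is the least number of straight moves within which some point of the polygon reaches all the others. Star-shaped polygons are those with $\ell=1$. In the model of Section 2, we prove three results.

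1. Every simple $n$-gon can be carried into a disk by at most $\ell+\log_2 n$ stages, in any collar. The maps have the form used in [16] and are smooth on the whole plane (Theorem 1).
2. In thin enough collars every polygon needs at least $\ell-1$ stages. For $\ell\ge2$ and $n\ge\max\{8\ell,44\}$, the worst case is at least $\ell+\log_2n-9$, whatever the centers, switches and deforming factors (Theorem 2). In particular, the worst-case depth jumps from $1$ at link radius one to $\log_2 n-O(1)$ at link radius two.
3. For a given simple polygonal collar, a greedy labeling of any triangulation determines the optimal depth up to a factor of three and an additive constant (Theorem 3).

The logarithm arises because the points moved in one stage travel on segments that never cross. Two branches of an obstacle whose exit routes cross must take turns.

Section 2 defines depth. Section 3 reduces the design of stages to a geometric operation on sets. Section 4 states the three theorems, Section 5 gives the resulting controller, and Section 6 discusses limitations. The proofs are collected in Appendix A.

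## 2 Problem Formulation

Polygons are closed regions of the plane. The obstacle, already dilated by the robot radius, is a nonempty compact set $O\subset\mathbb R^2$. A *collar* of $O$ is an open set $U\supset O$.

**Definition 1.** A *purge* with center $c$ is a compactly supported $C^\infty$ diffeomorphism of $\mathbb R^2$ of the form
$$g(x)=c+\lambda(x)(x-c),\qquad \lambda>0 .$$
A *stage in $U$* is a composition of finitely many purges whose supports are pairwise disjoint subsets of $U$.

The centers are unrestricted, and a purge may move points inward or outward.

**Definition 2.** The *depth* $D(O,U)$ is the least $k$ for which there are stages $g_1,\dots,g_k$ in $U$ and an open disk $B$ with $\overline B\subset U$ such that
$$h=g_k\circ\dots\circ g_1\quad\text{satisfies}\quad h(O)\subset B .$$
We write $D(O)=\sup_U D(O,U)$.

Since $h$ is the identity outside $U$, the set $\hat O=h^{-1}(B)$ is a smooth domain with $O\subset\hat O\subset U$, and $h$ maps its complement onto the complement of $B$. Thus we allow the obstacle to be enlarged conservatively within its collar. Shrinking $U$ cannot decrease $D(O,U)$, so a finite $D(O)$ equals the depth in all sufficiently thin collars.

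For a simple polygon $Q$, a point $x\in Q$ and a set $A\subset Q$, let $d_Q(x,A)$ be the least number of segments (*links*) of a polygonal path in $Q$ from $x$ to $A$. The link radius is
$$\ell(Q)=\min_{x_0\in Q}\ \max_{x\in Q}\ d_Q(x,x_0).$$

The problem is to determine the depth and to construct stages that nearly attain it. Running times count arithmetic operations on real numbers, and refer to computing the stars and centers that specify the purges.

## 3 Star Collapses and Their Associated Transformations

### 3.1 Description of the Collapses

The following is a parallel version of the collapse of a cone onto a subcone in piecewise linear topology [13]. The sets involved may have one-dimensional parts.

**Definition 3.** For compact sets $K\supset K'$, we write $K\searrow K'$ if $K=K'\cup Z_1\cup\dots\cup Z_M$ for compact sets $Z_j$, called *stars*, such that

a) $Z_i\cap Z_j\subset K'$ whenever $i\ne j$;

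b) $Z_j$ and $Y_j:=Z_j\cap K'$ are both star-shaped about some point $c_j\in Y_j$.

### 3.2 The Stage Associated with a Collapse

**Construction.** A *gauge* about $c$ is a function that is positively homogeneous of degree one in $x-c$, and smooth and positive away from $c$. We take gauges $\beta_j$ and $\gamma_j$ about $c_j$ whose unit sublevel sets closely enclose $Z_j$ and $Y_j$, respectively. The switch and the deforming factor are
$$\sigma_j=\eta_j\circ\beta_j,\qquad \nu_j=\mu(\gamma_j)/\gamma_j,$$
with $\nu_j(c_j)=1$. Here $\eta_j$ is smooth and nonincreasing, equal to $1$ on $[0,\max_{Z_j}\beta_j]$ and to $0$ on $[1,\infty)$. The function $\mu$ is smooth, with $\mu(t)=t$ for $t\le1$, $0<\mu'\le1$, and $\mu<1+\theta$ for a small $\theta>0$. As in [16], the $j$-th purge is
$$x\longmapsto \sigma_j(x)\big[\nu_j(x)(x-c_j)+c_j\big]+\big(1-\sigma_j(x)\big)x. \tag{1}$$

**Qualitative Properties.** Our upper bounds rest on the following proposition.

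**Proposition 1.** *If $K_0\searrow K_1\searrow\dots\searrow K_k$ and $K_k$ is a point, then $D(K_0,U)\le k$ for every collar $U$ of $K_0$. One purge of the form (1) is used for each star.*

*Proof.* See Appendix A.1.

Our lower bounds use a single property of arbitrary stages. If a stage $g$ does not fix $x$, call the segment $[x,g(x)]$ the *move* of $x$.

**Lemma 1.** *Every move of a stage in $U$ lies in $U$. Any two moves of the same stage are disjoint or collinear.*

*Proof.* See Appendix A.1.

## 4 Bounds on the Depth

### 4.1 A Shallow Tree of Stars

**Construction.** A *pocket* $(Q,w)$ is a simple polygon $Q$ with a distinguished side $w$, its *window*, such that the angles of $Q$ at both ends of $w$ are less than $\pi$. For any simple polygon $Q$ and any $o\in Q$, let
$$\mathrm{Vis}_Q(o)=\{x:[o,x]\subset Q\}.$$
Sight lines may graze the boundary, so this compact star can have one-dimensional parts. We use the standard description of its complement [8].

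**Fact 1.** *The set $Q\setminus\mathrm{Vis}_Q(o)$ has finitely many components. Each has the form $Q'\setminus w'$, where $(Q',w')$ is a pocket, $w'\subset \mathrm{Vis}_Q(o)$ lies on a ray from $o$, and $\partial Q'\setminus w'$ is an open arc of $\partial Q$. The end of $w'$ nearer to $o$ is a reflex vertex of $Q$, and different components give different reflex vertices.*

We call these the pockets *left by $o$*. The *weight* of a pocket is
$$\Phi(Q,w)=\sum_t 2^{\,d_Q(t,w)},$$
where $t$ runs over the convex vertices of $Q$ that are not on $w$.

**Lemma 2.** *Every pocket $(Q,w)$ has a point $o\in w$ such that each pocket left by $o$ has weight at most $\Phi(Q,w)/2$.*

*Proof.* See Appendix A.2.

Given a simple polygon $P$ and a point $x_0\in P$, the first generation of our tree is the single star $\mathrm{Vis}_P(x_0)$. Each pocket $(Q,w)$ left by a center of generation $j$ contributes the star $\mathrm{Vis}_Q(o)$ to generation $j+1$, with $o$ given by Lemma 2.

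**Qualitative Properties.**

**Theorem 1.** *Let $P$ be a simple polygon with convex vertices $t_1,\dots,t_m$ and with $r$ reflex vertices. For every $x_0\in P$ and every collar $U$,*
$$D(P,U)\le\log_2\sum_{i=1}^m2^{\,d_P(t_i,x_0)} .$$
*In particular, $D(P)\le\ell(P)+\log_2m$. The construction uses at most $r+1$ purges and takes polynomial time.*

*Proof.* See Appendix A.2.

For comparison, consider the hourglass polygon with $n/2$ vertices on each of the arcs $y=\pm(x^2+\frac1{10})$, $|x|\le1$, including their endpoints. It has $m=4$ and $\ell\le2$, so Theorem 1 gives at most four stages. A partition into convex pieces by diagonals needs at least $(n-4)/2$ diagonals, because every reflex vertex must be the end of one. Its adjacency tree has at most four leaves, because each leaf piece contains its own convex vertex. That tree therefore has height at least $(n-4)/8$, wherever it is rooted.

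### 4.2 A Matching Lower Bound

Two segments *cross* if their intersection is a single point interior to both. A *schedule of length $T$* for a finite set $X\subset P$ gives each point of $X$ a polygonal path in $P$ with links numbered $1,\dots,T$. Links may have zero length. All paths must end at the same point, and no two links with the same number may cross.

**Lemma 3.** *Let $P$ be a simple polygon. Every finite subset of $P$ has a schedule of length $D(P)+1$. Moreover, $\ell(P)\le D(P)+1$.*

*Proof.* See Appendix A.2.

**Construction.** Put $\delta=1/20$. We define polygons $G_k$ in the half-plane $y\ge0$, each with the *base* $[-2,2]\times\{0\}$ and with $2^k$ marked vertices called *tips*.

The polygon $G_0$ is the triangle with this base and the tip $(0,1)$. The polygon $G_{k+1}$ is the union of a room, two necks and two affine copies $A_\pm(G_k)$, where
$$
\begin{aligned}
\text{room}&=[-2,2]\times[0,2],\\
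\text{neck}_\pm&=\big\{(x,y):2\le y\le3,\ |x\mp(y-1)|\le\delta(8-2y)\big\},\\
A_\pm(x,y)&=\big(\pm(y+2)+\delta x,\ y+3\big).
\end{aligned}
$$
The base of each copy is the top side of its neck, and the tips of $G_{k+1}$ are those of the two copies. The axes $x=\pm(y-1)$ of the necks cross at the center of the room.

**Qualitative Properties.**

**Lemma 4.** *The set $G_k$ is a simple polygon with at most $11\cdot2^k-8$ vertices, and has the following properties.*

a) *Every point of $G_k$ is visible from some point of the base.*

b) *Suppose each tip is joined to the base by a polygonal path in $G_k$, and no two links with the same number cross. Then some path does not meet the base before its link number $k+1$.*

*Proof.* See Appendix A.2.

Joining two copies of $G_k$ by a zigzag corridor makes the delays due to crossings add to those due to turns.

**Theorem 2.** *For all integers $\ell\ge2$ and $n\ge\max\{8\ell,44\}$,*
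$$\ell+\log_2n-9\ \le\ \max_P D(P)\ \le\ \ell+\log_2n,$$
*where $P$ runs over the simple polygons with at most $n$ vertices and link radius at most $\ell$.*

*Proof.* See Appendix A.2.

The lower bound follows only the trajectories of vertices. It therefore also applies to maps that are defined only on the freespace or are singular at vertices, provided that their moves satisfy the conclusion of Lemma 1.

### 4.3 The Depth in a Given Collar

**Construction.** Let $C$ be a simple polygon, triangulated by diagonals, and let $O\subset\operatorname{int}C$. Root the adjacency tree of the triangles at some $\Delta_0$. Let $\mathcal T$ be the subtree formed by the triangles that meet $O$ and their ancestors. The *door* of a triangle other than $\Delta_0$ is the diagonal that it shares with its parent.

A connected set of non-root triangles of $\mathcal T$ has a unique top triangle. We call the set a *comb* if it is a single triangle, or if the doors of its leaves can be joined to the top door by pairwise disjoint segments in $\operatorname{int}C$.

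Label the non-root triangles of $\mathcal T$ from the leaves upward:

- A leaf of $\mathcal T$ gets the label $1$.
- If the largest label among the children of $\Delta$ is $p$, then $\Delta$ gets the label $p$ when $\Delta$ and its descendants labeled $p$ form a comb. Otherwise it gets the label $p+1$.

Let $\rho$ be the largest label, minimized over the choice of root. If $\mathcal T=\{\Delta_0\}$, the largest label is taken to be $0$.

**Qualitative Properties.**

**Lemma 5.** *The union of the triangles of a comb can be reduced to its top door by three collapses. The number of stars is linear in the number of triangles.*

*Proof.* See Appendix A.2.

**Theorem 3.** *For every triangulated simple $n$-gon $C$ and every nonempty compact set $O\subset\operatorname{int}C$,*
$$\rho-1\ \le\ D(O,\operatorname{int}C)\ \le\ 3\rho+1 .$$
*Given the triangles that meet $O$, one can compute in polynomial time both $\rho$ and a construction with $O(n)$ purges and at most $3D(O,\operatorname{int}C)+4$ stages.*

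*Proof.* See Appendix A.2.

## 5 Reactive Controller

Suppose that the robot has recognized the familiar simple polygons $P_1,\dots,P_M$, where $P_j$ has $n_j$ vertices. Choose pairwise disjoint collars that avoid the goal $x_d$, the workspace boundary and the unknown obstacles. The $i$-th stages of the different polygons combine into one stage. Theorem 1 then gives a diffeomorphism $h$ with at most
$$k=\max_j\big(\ell(P_j)+\log_2n_j\big)$$
stages. At any point, at most $k$ purges contribute to $h$ and its derivatives.

Let $\mathcal F_{model}$ be the freespace with each $P_j$ replaced by its disk, and let $\mathcal F_{map}=h^{-1}(\mathcal F_{model})$. The latter avoids every $P_j$ and contains all free placements outside the collars.

**Corollary 1.** *Let $v$ be a locally Lipschitz vector field that leaves $\mathcal F_{model}$ positively invariant and steers almost all of it to $x_d$. Then $u(x)=[D_xh]^{-1}v(h(x))$ has the same properties on $\mathcal F_{map}$.*

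*Proof.* The smooth diffeomorphism $h$ conjugates the two flows, fixes $x_d$, and preserves null sets. ∎

The controller of [1] supplies such a field $v$ under its convexity, curvature and separation assumptions.

## 6 Conclusion and Future Work

For purges confined to a thin collar, the worst-case depth is the link radius plus the binary logarithm of the number of vertices, up to an additive constant in the range of Theorem 2. A tree of stars attains this value, so outward motions and unrestricted centers save at most a constant number of stages in the worst case.

Our maps send a smooth enclosure of the polygon onto a disk, and we have not treated the exact polygonal boundary. We give no bounds on the derivatives of $h$ and report no experiments. The lower bounds concern the number of stages; a much deeper composition might move each individual point fewer times. It also remains open whether the factor three in Theorem 3 can be removed, and what replaces the link radius in three dimensions.

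## A Proofs

### A.1 Proofs of results in Section 3

**Proof of Proposition 1.** We first construct gauges. Let $Y$ be compact and star-shaped about $c$, and let $V\supset Y$ be open. On the circle of directions at $c$, the radial extent of $Y$ is upper semicontinuous. The distance at which a ray first leaves $V$ is lower semicontinuous and strictly larger. A partition of unity gives a smooth function strictly between the two. Dividing $\|x-c\|$ by this function gives a gauge $\gamma$ with
$$Y\subset\{\gamma<1\},\qquad\{\gamma\le1\}\subset V .$$
We call it a gauge for $(Y,V)$.

Next we show that if $K\searrow K'$, and $U\supset K$ and $V\supset K'$ are open, then some stage $g$ in $U$ satisfies $g(K)\subset V$.

Let $\gamma_j$ be a gauge for $(Y_j,V)$, and choose $\theta>0$ with $\{\gamma_j\le1+\theta\}\subset V$ for all $j$. The compact set $Z_j\cap\{\gamma_j\ge1\}$ misses $Y_j$. By Definition 3, it therefore misses $K'$ and every other $Z_i$. Enclose these compact sets in pairwise disjoint open sets $N_j\subset U$, each still missing $K'$ and the other stars. Let $\beta_j$ be a gauge for $(Z_j,\ N_j\cup\{\gamma_j<1\})$.

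The map (1) is smooth, preserves the rays from $c_j$, and is the identity outside the compact set
$$\{\beta_j\le1\}\cap\{\gamma_j\ge1\}\subset N_j .$$
Along a ray, with $s=\|x-c_j\|$, the derivative of the image radius is
$$1-\sigma_j+\sigma_j\,\mu'(\gamma_j)+s\,(\nu_j-1)\,\partial_s\sigma_j .$$
This is positive, because $\mu'>0$, $\nu_j\le1$ and $\partial_s\sigma_j\le0$. Hence (1) is a purge, and these purges form a stage $g$ in $U$.

The stage fixes $K'$. On $Z_j$ it agrees with the $j$-th purge and $\sigma_j=1$, so
$$\gamma_j(g(x))=\mu(\gamma_j(x))<1+\theta .$$
Thus $g(K)\subset V$.

Finally, let $V_k$ be an open disk about the point $K_k$ with closure in $U$. For $i=k,\dots,1$, choose a stage $g_i$ with $g_i(K_{i-1})\subset V_i$, and put $V_{i-1}=g_i^{-1}(V_i)$. Then $g_k\circ\dots\circ g_1$ maps $K_0$ into $V_k$. ∎

**Proof of Lemma 1.** A purge restricts to an increasing homeomorphism of each open ray from its center. If it moves $x$, it can have no fixed point between $x$ and the image of $x$. The move of $x$ therefore lies in the support of that purge. Moves of different purges are disjoint. Moves of the same purge lie on open rays from one center, and such rays are disjoint or equal. ∎

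### A.2 Proofs of results in Section 4

**Proof of Lemma 2.** The vertices counted in $\Phi(Q,w)$ are linearly ordered along the open arc $\partial Q\setminus w$. There is at least one, since a polygon has at least three convex vertices. Give $t$ the weight $2^{d_Q(t,w)}$, and let $z$ be a weighted median. That is, the vertices strictly before $z$ have total weight at most $\Phi(Q,w)/2$, and so do those strictly after $z$.

Take any $o\in w$ and any pocket $(Q',w')$ left by $o$. Since $w\subset\mathrm{Vis}_Q(o)$, the arc $\partial Q'\setminus w'$ lies in $\partial Q\setminus w$, and its convex vertices are convex vertices of $Q$. A path from such a vertex $t$ to $w$ must meet $w'$, so $d_{Q'}(t,w')\le d_Q(t,w)$. If the arc does not contain $z$, it lies on one side of $z$, and the pocket has at most half the weight.

If $z$ is visible from some $o\in w$, this finishes the proof. Otherwise we use the following property of windows (compare [14]).

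*Claim.* There are a point $o\in w$ and a pocket $(Q',w')$ left by $o$ such that $z\in Q'\setminus w'$ and no point of $Q'\setminus w'$ is visible from $w$.

To prove it, let $V$ be the compact set of points visible from $w$, and let $N$ be the component of $Q\setminus V$ containing $z$. Both sets meet the connected set $\operatorname{int}Q$, so $N$ has a limit point $x\in V\cap\operatorname{int}Q$. Choose $o\in w$ that sees $x$. The connected set $N$ lies in $Q'\setminus w'$ for some pocket left by $o$, and $x$ is in the relative interior of $w'$.

Suppose that some $o'\in w$ sees a point of $Q'\setminus w'$. The sight line enters the pocket at a point $x'\in w'$, coming from the other side of the line containing $w'$. The nondegenerate triangle $oo'x'$ has its sides in $Q$, so it lies in $Q$. Let $y\in Q'$ be sufficiently close to $x$.

- If $x$ is strictly between $o$ and $x'$, then $o'$ sees $y$.
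- If $x=x'$, then the midpoint of $[o,o']$ sees $y$.
- If $x$ lies beyond $x'$, then $[y,x']\subset Q'$, and the extension of this segment through the triangle reaches $[o,o']$.

In each case $y\in V$. This is impossible because $x$ is a limit point of $N$, and the claim follows.

Choose $o$ as in the claim. The last link of any path to $w$ consists of points visible from $w$, so it avoids $Q'\setminus w'$. Hence $d_{Q'}(t,w')\le d_Q(t,w)-1$ for all $t\in Q'\setminus w'$, and this pocket has at most half the weight. The arcs of the other pockets avoid $z$, so they were treated above. ∎

**Proof of Theorem 1.** Put $\Phi_0=\sum_i2^{d_P(t_i,x_0)}>2$. The last link of a path to $x_0$ lies in $\mathrm{Vis}_P(x_0)$, so each pocket left by $x_0$ has weight at most $\Phi_0/2$. By Lemma 2, the pockets left by generation $j$ have weight at most $2^{-j}\Phi_0$. Every pocket has weight at least $2$. Generation $j+1$ can therefore be nonempty only if $j+1\le\log_2\Phi_0$. Let $k\le\log_2\Phi_0$ be the number of generations.

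Let $S_j$ be the union of the stars of the first $j$ generations. By induction and Fact 1, $P\setminus S_j$ is the disjoint union of the sets $Q\setminus w$ over the pockets left by generation $j$, and $Q\cap S_j=w$ for each of them. The star $\mathrm{Vis}_Q(o)$ thus meets $S_j$ in the segment $w$, which contains $o$. Two such stars meet only within $S_j$. It follows that
$$P=S_k\searrow S_{k-1}\searrow\dots\searrow S_1\searrow\{x_0\},$$
and Proposition 1 gives the first bound. Choosing $x_0$ to attain the link radius gives the second.

By Fact 1, each window starts at a reflex vertex of the polygon in which it is created. The reflex vertices of a pocket lie off its window, so they are reflex vertices of $P$ that no earlier window has used. There are consequently at most $r$ windows and $r+1$ stars.

Each pocket has at most two vertices that are not vertices of $P$. The point $x_0$ is found in polynomial time [5], as are link distances and the regions visible from a point or a side [8,14]. The center in the claim is found by extending to $w$ the window of $V$ that cuts off $z$. ∎

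**Proof of Lemma 3.** Let $k=D(P)$, and let $U_\varepsilon$ be the open $\varepsilon$-neighborhood of $P$. For each $\varepsilon$, take $k$ stages in $U_\varepsilon$ as in Definition 2, adding identity maps if necessary. Let $b_\varepsilon$ be the center of the disk. Follow a point of $P$ through the stages, and then join it to $b_\varepsilon$. By Lemma 1 this gives a path with $k+1$ links in $U_\varepsilon$, and no two links with the same number cross.

Pass to a sequence $\varepsilon\to0$ along which $b_\varepsilon\to b\in P$. For any finite set of starting points, a further subsequence makes all their paths converge to paths in $P$ ending at $b$. Crossing is an open condition, so the limits form a schedule. Since $b$ does not depend on the starting points, every point of $P$ is within $k+1$ links of $b$. ∎

**Proof of Lemma 4.** For a), we show by induction that every point of $G_k$ is joined to the base within $G_k$ along a line with $|dx/dy|\le2$. This is clear for $G_0$.

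The inductive hypothesis gives $|x|\le2+2y$ on $G_k$. The two copies therefore lie in the half-planes $x>0$ and $x<0$, and $G_{k+1}$ is a simple polygon. The room and the necks add eight vertices to those of the copies, which gives the stated count.

On either branch, let $u=x\mp(y-1)$ be the horizontal deviation from the axis. A sight line of $G_k$ is mapped by $A_\pm$ to a line
$$u=\delta\big(a+s(y-3)\big),\qquad |a|\le2,\quad |s|\le2 .$$
For $0\le y\le3$ this line satisfies $|u|\le\delta(8-2y)<1$. It thus passes through the neck and the room to the base, with $|dx/dy|\le1+2\delta$. Points of a neck use lines of constant $u$, and points of the room use vertical lines. This proves a).

Statement b) is invariant under affine maps and holds for $k=0$. Assume it for $G_k$, and suppose that all paths in $G_{k+1}$ meet the base within their first $k+1$ links. Each path must first meet the base of its own copy. Truncate the paths there and apply the inductive hypothesis. In each copy, some path does not meet the base of that copy before link $k+1$.

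Link $k+1$ of this path therefore runs from the base of the copy, through the neck, to the base of $G_{k+1}$. Along it $u$ is an affine function of $y$, with $|u(3)|\le2\delta$ and $|u(2)|\le4\delta$. Hence
$$|u(0)|=|3u(2)-2u(3)|\le16\delta<1 .$$
The link from $A_+(G_k)$ has $x>0$ at height $2$ and $x<0$ at height $0$. For the link from $A_-(G_k)$ the signs are reversed. These two links have the same number and cross, a contradiction. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1. For the lower bound, put
$$L=\ell-1,\qquad k=\lfloor\log_2(n/44)\rfloor .$$
Let $\zeta$ be the piecewise linear function that equals $0$ at even integers and $10$ at odd integers. Let $P$ be the union of $G_k$, the corridor
$$\{(x,y):-2L\le y\le0,\ |x-\zeta(y)|\le2\},$$
and the reflection of $G_k$ in the line $y=-L$. This is a simple polygon with at most $22\cdot2^k+4L-18\le n$ vertices.

The corridor consists of $2L$ parallelograms, so $(\zeta(-L),-L)$ reaches each of its points in at most $L$ links. Lemma 4a) then gives $\ell(P)\le L+1=\ell$.

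Consider a schedule of length $T$ for the tips of both copies. By symmetry, we may assume that its final point has $y\le-L$. By Lemma 4b), the path of some upper tip does not meet the line $y=0$ before link $k+1$. It must afterward meet the $L$ lines
$$y=-\tfrac12,\ -\tfrac32,\ \dots,\ -L+\tfrac12 .$$
On these lines the corridor occupies $3\le x\le7$. At the integer heights between them it occupies $[-2,2]$ or $[8,12]$. No segment in $P$ can therefore meet two of the lines, and $T\ge k+L$. By Lemma 3,
$$D(P)\ge k+L-1>\ell+\log_2n-\log_244-3>\ell+\log_2n-9 .\qquad∎$$

**Proof of Lemma 5.** Let $H$ be the union of the triangles, and let $w$ be the top door. A single triangle collapses to $w$ from any point of $w$, so assume there are several.

Extend each segment in the definition of a comb across its leaf triangle, perturbing it if necessary so that it does not end at a vertex. This gives disjoint chords of $H$ with feet on $w$. Each chord crosses exactly the triangles on the path from the top to its leaf. Hence every diagonal inside $H$ is crossed by a chord. Order the chords from left to right, facing into $H$.

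Let $s,s'$ be consecutive chords with feet $o,o'$. They leave their last common triangle at points $x,x'$ on two different sides, which share a vertex $v$. The region between the chords, up to those sides, is the pentagon $o\,x\,v\,x'\,o'$. All its angles are less than $\pi$, so it is convex. Split it into the triangles $oxv$ and $o'x'v$ and the *middle triangle* $ovo'$.

The rest of $H$ consists of two *wings* for each chord. We describe the right wing of a chord $s$ with foot $o$; left wings are symmetric. Let $e_0=w,e_1,\dots,e_q$ be the triangle sides met by $s$, in order. Let $x_j=s\cap e_j$, and let $v_j$ be the right end of $e_j$. Let $a$ be the first index for which $[x_a,v_a]$ meets no other chord. Thus $a=0$ for the rightmost chord, and otherwise $v_a$ is the apex of the adjacent middle triangle. The wing is the union of the possibly degenerate triangle $o\,x_av_a$ and the convex cells
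$$\operatorname{conv}\{x_j,x_{j+1},v_j,v_{j+1}\},\qquad a\le j<q .$$

No other chord enters these cells. So, whenever $v_j\ne v_{j+1}$, the side $[v_j,v_{j+1}]$ is not a diagonal inside $H$ and lies on $\partial H$. Different wings meet only along chords or at apexes of middle triangles. We perform the following collapses in all wings at once.

*First collapse.* For each $a\le j<q$ with $v_j\neq v_{j+1}$, use the triangle $x_{j+1}v_jv_{j+1}$ as a star with center $x_{j+1}$. Retain its two sides through the center.

*Second collapse.* What is left of the wing is one triangle, possibly a segment, for each distinct vertex among $v_a,\dots,v_q$. It has that vertex as apex and its base on $s$. The triangle with apex $v_a$ has $o$ as a vertex. Use $o$ as its center, and retain its base and the side $[o,v_a]$, which lies on $w$ or on a middle triangle. For each other triangle, use a center on the base and retain the base.

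*Third collapse.* Only $w$, the chords and the middle triangles remain, and they meet one another only on $w$. Collapse each chord to its foot and each middle triangle to its base.

In each step, the retained part of every star is star-shaped about its center, and different stars meet only in retained points. Each step uses at most a constant number of stars per vertex of $H$. ∎

**Proof of Theorem 3.** *Upper bound.* Choose a root attaining $\rho$. Labels do not decrease toward the root, and by the labeling rule each maximal connected set of equally labeled triangles is a comb.

Move the edges of $C$ slightly inward, keeping the same combinatorial triangulation. For a small enough displacement, $O$ is still covered by the triangles corresponding to $\mathcal T$. The combs also remain combs, because their segments are disjoint, lie in the interior, and meet the doors transversally. The union $K$ of these displaced triangles satisfies $O\subset K\subset\operatorname{int}C$.

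For $p=1,\dots,\rho$, apply Lemma 5 to all combs labeled $p$ simultaneously. At that time their other descendants have been removed, so each of them meets the rest of the remaining set only in its top door. The simultaneous collapses therefore satisfy Definition 3. One more collapse reduces the root triangle to a point. Proposition 1 gives $3\rho+1$ stages with $O(n)$ purges.

*Lower bound.* Suppose that $h$ consists of $k$ stages in $\operatorname{int}C$ and that $h(O)\subset B$. Choose $b\in B$ in the interior of a triangle, and root the tree at that triangle. In each triangle that meets $O$, mark an interior point of the open set $h^{-1}(B)$. Follow each marked point through the stages and then join it to $b$. By Lemma 1, this gives paths with $k+1$ links in $\operatorname{int}C$.

Let $\Delta\in\mathcal T$ be a non-root triangle. At least one marked point lies in $\Delta$ or its descendants, and the path of each such point meets the door of $\Delta$. For each of these paths take the number of the first link that meets the door, and let $T(\Delta)$ be the largest of these numbers. Then $1\le T(\Delta)\le k+1$, and $T$ does not decrease toward the root.

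We show by induction that the label of $\Delta$ is at most $T(\Delta)$. This holds at the leaves. Otherwise, let $p$ be the largest label of a child, so that $p\le T(\Delta)$. The only case to consider is $p=T(\Delta)$. We must then show that the set $\mathcal H$, consisting of $\Delta$ and its descendants labeled $p$, is a comb.

Each leaf $\Delta'$ of $\mathcal H$ has $p\le T(\Delta')\le T(\Delta)=p$. Some marked path thus first meets the door of $\Delta'$ on link $p$, and it must reach the door of $\Delta$ on the same link. Take the part of that link between the two doors. It does not contain $b$.

Suppose that two such segments, for different leaves, intersect. They are then collinear: for $p\le k$ by Lemma 1, and for $p=k+1$ because both lie on open rays from $b$. They consequently leave the door of $\Delta$ at the same point and in the same direction, so one contains the other. But a segment entering through this door crosses a descending path of triangles, and cannot meet the doors of two different leaves. The segments are therefore disjoint, and $\mathcal H$ is a comb. This proves $\rho\le k+1$.

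*Running time.* It suffices to test in polynomial time whether a subtree is a comb. Put its top door on the $x$-axis, with the top triangle above it, and number the leaf doors from left to right. An upward line $x=o+sy$ passes through the doors leading to the $i$-th leaf exactly when their left ends lie strictly to its left and their right ends strictly to its right. These are linear inequalities in $(o,s)$. The admissible feet $o$ thus form an open interval $I_i$, computable in polynomial time.

Two straight chords of a simple polygon with distinct endpoints are disjoint exactly when their endpoints do not interleave. Disjoint segments therefore exist exactly when there are feet $o_1<o_2<\cdots$ with $o_i\in I_i$. This holds if and only if every $I_i$ is nonempty and $\inf I_i<\sup I_j$ for all $i<j$. There are $O(n)$ tests for each of $O(n)$ roots, and they supply the segments needed in Lemma 5. Finally, the lower bound gives $3\rho+1\le3D(O,\operatorname{int}C)+4$. ∎
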